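\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pro}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}

\title{Worst-Case Guarantees from a Probabilistic\\ Model of Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic models of floating-point arithmetic replace rounding errors by noise. Since rounding is deterministic, it is unclear what such a model says about the machine. We show that the model yields worst-case guarantees once its unit roundoff is drawn at random from a \emph{complex} disc. Consider a straight-line program with $n$ analytic operations, and a disc for each intermediate value such that the doubled discs avoid the singularities of the operations. Use a suitable noise density and inflate the noise by a factor $O(\sqrt n)$. If the model leaves the discs with probability below $1/(64K)$, then every execution allowed by the standard relative error model stays in the doubled discs. Here $K$ is the depth of the program times a double logarithm of its dynamic range. The result holds at finite precision and to all orders, allows repeated variables and total cancellation, and assumes no randomness in the actual rounding errors. The inflation and the probability threshold are optimal up to logarithmic factors. With real noise the statement is false, even when the model reports nearly half the digits of every value as correct. Moreover, the largest rounding error that a rational program tolerates can be approximated within $O(\sqrt n)$ in randomised polynomial time for complex errors, up to constant dilations of the discs. For real errors the same problem is NP-hard within $2^{n^{1-\gamma}}$ for every $\gamma>0$.
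\end{abstract}

\section{Introduction}

Most of rounding error analysis starts from one property of IEEE arithmetic \cite{higham}. Barring underflow and overflow, an operation $\circ$ returns
\begin{equation}\label{eq:worst}
\mathrm{fl}(x\circ y)=(x\circ y)(1+\delta),\qquad |\delta|\le u,
\end{equation}
where $u=2^{-(p+1)}$ is the unit roundoff at precision $p$. A bound which holds for all choices of the $\delta$'s is certainly valid on the machine. To obtain it one must control a highly non-linear function on a cube whose dimension is the number of operations.

Dahlqvist, Salvia and Constantinides \cite{dsc} instead interpret a numerical program as a probabilistic one, in which the $j$-th operation commits the error
\begin{equation}\label{eq:real}
\delta_j=u\,\xi_j,
\end{equation}
with $\xi_j$ sampled from a distribution on $[-1,1]$. They derive a \emph{typical distribution} for $\xi_j$ and, for terms without repeated variables, compute ranges which contain the output of the model with high probability. The machine, however, samples nothing. Its errors are functions of the input, and there may be far more of them than there are input bits. This leaves two questions. \textit{If a range holds with probability $99.9\%$ in the model, what is true of the actual computation?} \textit{How far apart can the worst-case and the probabilistic analysis of one program be?}

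We answer both for a small variation of \eqref{eq:real}, namely
\begin{equation}\label{eq:complex}
\delta_j=\zeta\,\xi_j,\qquad \zeta\text{ uniform in }\{\zeta\in\C:|\zeta|<U\}.
\end{equation}
The $\xi_j$ are as before, and a single complex number $\zeta$ is drawn for the whole run. Our main result (Theorem~\ref{thm:main}) is a reduction from the worst case to the average case. Suppose that a range for the intermediate values keeps clear of singularities, and holds in model \eqref{eq:complex} except with a probability roughly inverse to the depth of the program. Then the doubled range holds for \emph{all} errors allowed by \eqref{eq:worst}. For $n$ operations and a suitable density it suffices that $U=102\sqrt n\,u$, which amounts to giving up $\frac12\log_2n+7$ bits. For the typical distribution, $U=O(\sqrt{n\log n})\,u$ suffices.

Thus no program, however non-linear, can hide a failure from model \eqref{eq:complex}. Tail bounds in the model become tail bounds for the machine under any input distribution (Corollary~\ref{cor:inputs}), and Monte-Carlo simulation becomes a test for worst-case bounds with a known error probability (Corollary~\ref{cor:test}). We do not claim that actual errors are distributed as in the model. They are dominated by it, at the inflated noise level.

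It is essential that $\zeta$ is complex. Real noise is sound while somewhat more than half the digits of every value are correct, and can fail just beyond that point (Proposition~\ref{prop:half} and Theorem~\ref{thm:unsound}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient test of any kind does for real errors what \eqref{eq:complex} does for complex ones (Theorem~\ref{thm:gap}).

\emph{Related works:}
Estimating errors from randomised runs is the principle of CESTAC \cite{cv,vignes} and of Monte-Carlo arithmetic \cite{parker}. The justification of CESTAC rests on a first-order expansion, and on the samples being centred at the exact result. Kahan \cite{kahan} gave examples in which estimates of this kind fail. Sohier \emph{et al.}\ \cite{sohier} provide confidence intervals without a normality assumption, but these describe the randomised runs and not the deterministic one. The bounds of Higham and Mary \cite{hm} take the randomness of the errors as a hypothesis, a version of which is satisfied by stochastic rounding \cite{chm}.

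The sound error analysers for random inputs \cite{lohar,paf,tao} proceed symbolically. For instance, Tao \emph{et al.}\ \cite{tao} apply concentration inequalities to a first-order Taylor form, and bound the remainder by global optimisation. To our knowledge, no earlier result derives a worst-case bound for general programs from random runs outside the first-order regime.

Several of our tools are classical. Lemma~\ref{lem:area} is a form of Domar's argument \cite{domar}, and the link between area and the logarithm of a degree appears in the work of Nazarov, Polterovich and Sodin \cite{nps}. The radius $1/\sqrt n$ and the use of homogeneous expansions recall the multivariate Bohr theorem of Boas and Khavinson \cite{bk}. Replacing real perturbations by complex ones is standard in robust control \cite{pd}. The dimension-free Remez inequalities of \cite{cw,nsv} also compare typical and extreme values. They lose a factor exponential in the degree or its analytic analogue, and here the degree can itself be exponential in $n$.

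\section{A real and a complex model of rounding errors}\label{sec:models}

\subsection{Programs and runs}

We fix the input for now, and treat it as a list of real constants. A \emph{program} is a sequence of instructions
\[
v_j=g_j(v_1,\dots,v_{j-1})\,(1+\delta_j),\qquad 1\le j\le n.
\]
Each $g_j$ applies one operation to constants and earlier values, its \emph{operands}. The operation may be $+,-,\times,\div$, the identity (to quantise an input), or any function with a given holomorphic extension, such as $\exp$ or the principal branches of $\log$ and the square root. A value may be used any number of times.

Constants have level $0$, and the level of an instruction is one more than the largest level of its operands. The \emph{depth} $d$ is the largest level. For $\delta\in\C^n$ we call $v(\delta)=(v_j(\delta))_j$ a \emph{run}. The exact computation is $v(0)$. Any arithmetic satisfying \eqref{eq:worst} produces $v(\delta)$ for some $\delta\in[-u,u]^n$.

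\subsection{The noise}\label{subsec:noise}

Let $\KK$ be $\R$ or $\C$. The case of main interest is $\KK=\R$.

\noindent\textbf{Assumption 1.} The random vector $\xi\in\KK^n$ satisfies $\|\xi\|_\infty\le1$, and its density $\rho$ is Lipschitz on all of $\KK^n$.

The \emph{complex model at level $U$} is the random run given by \eqref{eq:complex}, with $\zeta$ independent of $\xi$. The \emph{real model at level $U$} is the run with $\delta=U\xi$ and $\KK=\R$. The density enters our bounds only through
\[
\Lambda=\sup_{z\in\KK^n,\ \|z\|_\infty\le1}\int|\partial_z\rho|,
\]
where $\partial_z$ is the derivative along $z$. If the $\xi_j$ are real and independent with a common even density $\varphi$, the integral equals $\E|\sum_jz_jS_j|$. Here the $S_j=(\varphi'/\varphi)(\xi_j)$ are independent and symmetric. We will refer to two examples.

\subsubsection{Quartic noise} Let $\varphi(t)=\frac{15}{16}(1-t^2)^2$, the density of the median of five uniform samples from $[-1,1]$. Then $\E S_j^2=10$, so $\Lambda\le\sqrt{10n}$ and $32\Lambda\le102\sqrt n$. The complex version is $(\xi'+i\xi'')/\sqrt2$, with $\xi',\xi''$ independent and quartic. It has $\Lambda\le\sqrt{20n}$ and $32\Lambda\le144\sqrt n$.

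\subsubsection{Typical noise} The typical density of \cite{dsc} is $3/4$ for $|t|\le1/2$ and $(t^{-2}-1)/4$ for $1/2<|t|\le1$. On the event $|\xi_j|\le1-1/n$ the second moment of $S_j$ is $O(\log n)$. On the complement its first absolute moment is $O(1/n)$. Splitting the sum accordingly gives $\Lambda=O(\sqrt{n\log n})$.

\subsection{Ranges}

A \emph{range} assigns to each instruction a closed disc $D_j\subset\C$, with real centre $c_j$ and radius $\tau_j>0$. We write $\lambda D_j$ for the concentric disc of radius $\lambda\tau_j$. A run \emph{escapes} if some $v_j$ is undefined or outside $D_j$. The centres need not be the exact values. They can for example be the values computed by the machine.

\noindent\textbf{Assumption 2.} There is $B\ge1$ such that each $g_j$ is holomorphic on a neighbourhood of $\prod_{i<j}2D_i$, and
\[
2|g_j|+|c_j|\le2^B\tau_j\quad\text{on}\quad\textstyle\prod_{i<j}2D_i .
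\]

Such a range is called \emph{admissible of height $B$}. The condition is checked one instruction at a time. For the four basic operations, some $B$ exists as soon as the doubled disc of each divisor avoids $0$.

Only $\log B$ will matter. For the four operations, suppose that all constants, centres and radii are at most $M\ge1$ in modulus. Suppose also that all radii, and the distances from $0$ of the divisors' doubled discs and of constant divisors, are at least $1/M$. Then we can take $2^B=19M^3$. For $M=2^{1024}$, the extent of double precision, this gives $\log_2(2B)<13$.

\section{Soundness of the complex model}

\subsection{Statement of the results}

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, let $32\Lambda u\le U\le1$ and $K=\lceil d\log_2(2B)\rceil$. Suppose that in the complex model at level $U$,
\[
\Pro{\text{the run escapes}}<\frac1{64K}.
\]
Then for every $\delta\in\KK^n$ with $\|\delta\|_\infty\le u$ the run $v(\delta)$ is defined, and for all $j$,
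\begin{equation}\label{eq:conclusion}
v_j(\delta)\in2D_j,\qquad|v_j(\delta)-v_j(0)|\le\tau_j.
\end{equation}
\end{theorem}

The discs need not be small. In particular, the operands of a multiplication may have no correct digit, as happens with the residuals of a convergent iteration. For polynomial programs we can ignore the intermediate values altogether.

\begin{theorem}\label{thm:poly}
Consider a program over $+,-,\times$ whose output $v_n$ has degree at most $\Delta\ge1$ in $\delta$, and any disc $D_n$. Under Assumption 1, let $32\Lambda u\le U$ and $K=\lceil\log_2(10\Delta)\rceil$. If $\Pro{v_n\notin D_n}<1/(64K)$ in the complex model at level $U$, then \eqref{eq:conclusion} holds for $j=n$ and every $\delta\in\KK^n$ with $\|\delta\|_\infty\le u$.
\end{theorem}

One can always take $\Delta=2^d$, so that $K\le d+4$. If $\Delta\le3000$ then $64K\le960$. In that case an error bound which holds with probability $99.9\%$ at level $U$ holds with certainty at level $u$.

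Neither the inflation nor the threshold can be much improved. The following is proved in Appendix~\ref{app:sharp}. Here and in Theorem~\ref{thm:unsound}, rounding to nearest is taken with an unbounded exponent range.

\begin{proposition}\label{prop:sharp}
Take real quartic noise. There are two infinite families of programs over $+,-,\times$ with the following properties. Each program comes with a precision and an admissible range of height $O(\log n)$, and its output under rounding to nearest lies outside $2D_n$. In the complex model,
\begin{itemize}
\item[(a)] the first family escapes with probability at most $n^{-2}$ at level $U=c\sqrt{n/\log n}\,u$, for an absolute $c>0$;
\item[(b)] the second escapes with probability $O(1/n)$ at level $U=102\sqrt n\,u$.
\end{itemize}
\end{proposition}

By (a), the factor $\sqrt n$ in both theorems is optimal up to $O(\sqrt{\log n})$. By (b), the threshold of Theorem~\ref{thm:poly} is optimal up to a constant, and that of Theorem~\ref{thm:main} up to $O(\log\log n)$.

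The proofs have two steps. We first fix $\xi$ and pass from most values of $\zeta$ to all $\zeta$ in a smaller disc. We then pass from most directions $\xi$ to all directions.

\subsection{Along one complex line}

\begin{lemma}\label{lem:area}
Let $K\ge1$ be an integer. Let $\Psi$ be continuous and subharmonic on the open unit disc, with $0\le\Psi\le B$. If $\{\Psi>0\}$ has area at most $\pi/(32K)$, then $\Psi(t)\le2^{-K}B$ for $|t|<1/2$.
\end{lemma}

\begin{proof}
For $0\le i\le K$ put $r_i=\frac12+\frac i{2K}$ and $M_i=\sup_{|t|<r_i}\Psi$. Let $\alpha_i$ be the area of $\{\Psi>0\}$ in the annulus $r_{i-1}<|t|<r_i$. Each point of the middle circle of this annulus is the centre of an open disc of radius $1/(4K)$ contained in it. By the sub-mean value property, $\Psi\le16K^2\alpha_iM_i/\pi$ on that circle. By the maximum principle the same bound holds for $M_{i-1}$. We multiply these $K$ inequalities and compare the geometric and arithmetic means:
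\[
M_0\le B\Big(\frac{16K}{\pi}\sum_{i=1}^K\alpha_i\Big)^K\le2^{-K}B.\qedhere
\]
\end{proof}

The values of a program can have poles and branch points in the disc, so their logarithms are not subharmonic there. However, a singularity can only occur where an earlier value is already far out of range. We use this to combine all levels into one bounded subharmonic function.

\begin{lemma}\label{lem:line}
Take a range and $K,U$ as in Theorem~\ref{thm:main}. Fix $\xi$ with $\|\xi\|_\infty\le1$, and put $f_j(t)=v_j(Ut\xi)$. Suppose that the set of $t$ in the unit disc for which the run escapes has area at most $\pi/(32K)$. Then on $|t|<1/2$ every $f_j$ is holomorphic, with values in the interior of $2D_j$.
\end{lemma}

\begin{proof}
We define open sets $\Omega_0\supseteq\dots\supseteq\Omega_d$ such that, on $\Omega_\ell$, every $f_j$ of level at most $\ell$ is holomorphic with values in the interior of $2D_j$. Let $\Omega_0$ be the open unit disc. Given $\Omega_{\ell-1}$, Assumption 2 and $|1+Ut\xi_j|\le2$ show that each $f_j$ of level $\ell$ is holomorphic there, with $|f_j-c_j|\le2^B\tau_j$. Hence
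\[
h_\ell=\max\Big(0,\ \max_{j\text{ of level }\ell}\log_2\frac{|f_j-c_j|}{\tau_j}\Big)
\]
is continuous and subharmonic on $\Omega_{\ell-1}$, with values in $[0,B]$. Put $\Omega_\ell=\{t\in\Omega_{\ell-1}:h_\ell(t)<1\}$.

Now define $\Psi_\ell$ on $\Omega_{\ell-1}$ by descending induction. Set $\Psi_d=h_d$, and for $\ell<d$ set
\[
\Psi_\ell=\begin{cases}
\max\big(h_\ell,\ \Psi_{\ell+1}/(2B)\big)&\text{on }\Omega_\ell,\\
h_\ell&\text{on }\Omega_{\ell-1}\setminus\Omega_\ell.
\end{cases}
\]
All these functions take values in $[0,B]$. Thus $\Psi_{\ell+1}/(2B)\le1/2$, and $\Psi_\ell=h_\ell$ on the whole open set $\{h_\ell>1/2\}$. This set and $\Omega_\ell$ cover $\Omega_{\ell-1}$. By induction $\Psi_\ell$ is continuous and subharmonic on each of them, and so on $\Omega_{\ell-1}$.

The function $\Psi_1$ is defined on the whole unit disc, and vanishes wherever the run does not escape. Lemma~\ref{lem:area} gives
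\[
\Psi_1(t)\le2^{-K}B\le\tfrac12(2B)^{1-d}\qquad(|t|<1/2).
\]
On the other hand, if $t\in\Omega_{\ell-1}\setminus\Omega_\ell$ then $\Psi_\ell(t)\ge1$, so that $\Psi_1(t)\ge(2B)^{1-\ell}\ge(2B)^{1-d}$. The disc $|t|<1/2$ is therefore contained in $\Omega_d$.
\end{proof}

\subsection{From a random direction to every direction}

We use a theorem of P\'olya \cite{polya,book}. If $q$ is a monic complex polynomial of degree $k\ge1$ and $s>0$, then the projection of $\{t\in\C:|q(t)|\le s^k\}$ onto the real axis has length at most $4s$.

\begin{lemma}\label{lem:direction}
Let $P$ be a homogeneous polynomial of degree $k\ge1$ on $\C^n$. Let $z\in\KK^n$ satisfy $\|z\|_\infty\le1$. Under Assumption 1,
\[
\Pro{|P(z)|\le(4\Lambda)^k|P(\xi)|}\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
We may suppose $P(z)\ne0$. View $\KK^n$ as a real space, and decompose it into the lines $w+\R z$ with $w\perp z$. By homogeneity, $t\mapsto P(w+tz)/P(z)$ is monic of degree $k$. So the set $E_w$ of real $t$ where its modulus is at most $s^k$ has length at most $4s$. Since $\rho$ has compact support, its maximum on the line is at most half its total variation there. Hence
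\[
\int_{E_w}\rho(w+tz)\,dt\le2s\int_\R|\partial_z\rho(w+tz)|\,dt .
\]
Integrating over $w$ gives $\Pro{|P(\xi)|\le s^k|P(z)|}\le2s\Lambda$. Take $s=1/(4\Lambda)$.
\end{proof}

The loss $(4\Lambda)^k$ is exactly of the form that a change of radius absorbs. This is why the inflation does not depend on the degree.

\subsection{Proof of the two theorems}

We need Wiener's inequality \cite{bohr}: if $\sum_ka_kt^k$ maps the unit disc into itself, then $|a_k|\le1-|a_0|^2$ for $k\ge1$. In particular $|a_k|\le\min(1,2-2|a_0|)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $\xi$ \emph{good} if it satisfies the hypothesis of Lemma~\ref{lem:line}. By Markov's inequality, $\xi$ is good with probability greater than $1/2$. In particular good vectors exist, so each $v_j(0)$ lies in the interior of $2D_j$. It follows that $v_j$ is holomorphic near $0\in\C^n$. Write $v_j=\sum_{k\ge0}P_{jk}$, with $P_{jk}$ homogeneous of degree $k$, and put
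\[
\mu_j=\min\big(\tau_j,\ 2\tau_j-|v_j(0)-c_j|\big)>0 .
\]
For good $\xi$, Wiener's inequality applies to the function $(f_j(t/2)-c_j)/(2\tau_j)$ and gives
\[
(U/2)^k\,|P_{jk}(\xi)|\le2\mu_j\qquad(k\ge1).
\]

Let $\delta=uz$ with $z\in\KK^n$ and $\|z\|_\infty\le1$. For each pair $j,k$ separately, the event of Lemma~\ref{lem:direction} contains a good $\xi$. Therefore
\[
|P_{jk}(z)|\le2\mu_j(8\Lambda/U)^k\le2\mu_j(4u)^{-k}\qquad(k\ge1).
\]
So $F_j(t)=\sum_kP_{jk}(z)t^k$ is holomorphic for $|t|<4u/3$, and there
\[
|F_j(t)-v_j(0)|<2\mu_j\sum_{k\ge1}3^{-k}=\mu_j .
\]
In particular $F_j(t)\in2D_j$. By Assumption 2, both sides of
\[
F_j(t)=g_j\big(F_1(t),\dots,F_{j-1}(t)\big)(1+tz_j)
\]
are holomorphic for $|t|<4u/3$. They agree near $0$, hence also at $t=u$. By induction on $j$, the run $v(\delta)$ is defined and $v_j(\delta)=F_j(u)$. This proves \eqref{eq:conclusion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
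Put $f(t)=(v_n(Ut\xi)-c_n)/\tau_n$, a polynomial of degree at most $\Delta$. With probability greater than $1/2$ over $\xi$, the part of the unit disc where $|f|>1$ has area at most $\pi/(32K)$. Fix such a $\xi$. We claim that $|f|<2$ for $|t|<1/2$, and we may suppose $f\ne0$.

Write $f=q\,\tilde q$, where $q$ is monic of degree $k$ and carries the roots of modulus at most $2$. By P\'olya's theorem, the part of the unit disc where $|q|<6^{-k}$ has area at most $4/3$. So the disc contains a point where $|f|\le1$ and $|q|\ge6^{-k}$, and at this point $|\tilde q|\le6^k$. Over the unit disc, each linear factor of $\tilde q$ varies in modulus by a factor of at most $3$, and $|q|\le3^k$. Hence $|f|\le18^\Delta\le2^{5\Delta}$ on the unit disc.

Apply Lemma~\ref{lem:area} to $\max(0,\log_2|f|)$ with $B=5\Delta$. It gives $\log_2|f|\le1/2$ for $|t|<1/2$, which proves the claim. The claim replaces Lemma~\ref{lem:line} in the previous proof, applied to $j=n$ alone. No continuation argument is needed, since $v_n$ is a polynomial.
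\end{proof}

\textbf{Remark:}
The proof of Theorem~\ref{thm:main} uses only that each instruction is holomorphic in its operands and in $\delta_j$, with $|v_j-c_j|\le2^B\tau_j$ when $|\delta_j|<1$. Gradual underflow can therefore be included. After each operation insert an instruction $w\mapsto w+\omega\delta_j$, where $\omega$ is the smallest positive normal number.

\section{Consequences for range analysis}

\subsection{Random inputs and control flow}

Now let the program contain tests comparing a value with a constant, as in \cite{dsc}, and let its input $X$ be random. On each input $x$, the exact execution follows a straight-line \emph{trace}. Suppose that all traces have at most $n$ operations and depth at most $d$. Give each trace, measurably in $x$, an admissible range of height $B$. We require that $r\notin2D_j$ whenever the trace compares $v_j$ with $r$.

\begin{corollary}\label{cor:inputs}
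Let $\xi,K,U$ be as in Theorem~\ref{thm:main}, and consider any arithmetic satisfying \eqref{eq:worst}. Say that it fails on $x$ if it leaves the exact trace, or computes some $v_j$ with an error greater than $\tau_j$. Then for every distribution of $X$,
\[
\Pro{\text{the arithmetic fails}}\le64K\ \Pro{\text{the model escapes}},
\]
where the complex model at level $U$ is run along the trace of $X$, with noise independent of $X$.
\end{corollary}

\begin{proof}
Fix an $x$ whose escape probability is below $1/(64K)$. Up to its first divergent test, the machine computes an initial part of some run $v(\delta)$ with $\delta\in[-u,u]^n$. By Theorem~\ref{thm:main}, the computed and exact operands of that test both lie in the interval $2D_j\cap\R$, which does not contain $r$. So no test diverges, and by \eqref{eq:conclusion} the arithmetic does not fail. Markov's inequality bounds the probability of the remaining inputs.
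\end{proof}

The inputs may be correlated or discrete. The benefit of a probabilistic analysis is retained, since ill-conditioned inputs count only in proportion to their probability.

\subsection{Certifying a range by simulation}

\begin{corollary}\label{cor:test}
Fix a program, a range and $\xi,K,U$ as in Theorem~\ref{thm:main}, and let $0<\alpha<1$. Draw $\lceil64K\ln(1/\alpha)\rceil$ independent runs of the complex model, and accept if none escapes. If \eqref{eq:conclusion} fails for some $\delta\in\KK^n$ with $\|\delta\|_\infty\le u$, the test accepts with probability at most $\alpha$. If no complex run with $\|\delta\|_\infty\le U$ escapes, it always accepts.
\end{corollary}

\begin{proof}
In the first case each run escapes with probability at least $1/(64K)$. The second case is immediate.
\end{proof}

The test needs neither derivatives nor the exact result, and the range may be guessed from a separate batch of runs. Any error bound derived from $|\delta_j|\le U$ by algebraic identities and the triangle inequality is also valid for complex $\delta$. The test accepts all admissible ranges which can be proved in this way.

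\subsection{The limits of real noise}

When all errors are small enough, the second-order terms can be absorbed in the $\delta_j$, and real noise suffices. The next statement is a quantitative form of the first-order reasoning behind CESTAC. We include it to locate the point at which real noise stops working. The proof is in Appendix~\ref{app:half}.

\begin{proposition}\label{prop:half}
Consider a program over $+,-,\times,\div$ whose exact values are defined and non-zero. Under Assumption 1 with $\KK=\R$, let $\varepsilon=\sqrt{u/6}$, let $32\Lambda u\le U\le\varepsilon$, and let $\varepsilon_1,\dots,\varepsilon_n\le\varepsilon$. Suppose that in the real model at level $U$, with probability greater than $1/2$, every $v_j$ has relative error at most $\varepsilon_j$. Then the same bounds hold for all $\delta\in[-u,u]^n$.
\end{proposition}

Slightly larger errors already leave room for a program to hide a failure.

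\begin{theorem}\label{thm:unsound}
There are absolute constants $C,U_0>0$ with the following property. For every $u=2^{-(p+1)}\le U\le U_0$ and every $N\ge1$, there is a program over $+,-,\times$ with floating-point constants and $O(Np)$ operations such that:
\begin{itemize}
\item[(a)] under rounding to nearest, the output has relative error at least $1$;
\item[(b)] in the real model at any level $\nu\le U$, with probability at least $1-(3/4)^N$, every value has relative error at most $C\sqrt U$.
\end{itemize}
In (b) the $\xi_j$ can be any independent symmetric variables on $[-1,1]$ with densities at most $1$.
\end{theorem}

This covers uniform, quartic and typical noise. Take $N=p$ and $U=102\sqrt n\,u$. The real model then reports errors $O(\sqrt{pu})$ throughout, except with probability exponentially small in $p$, while the machine's output has no correct digit. By Theorem~\ref{thm:poly}, complex $\zeta$ with quartic $\xi$ exposes the failure with probability $\Omega(p^{-2})$.

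The obstacle is not specific to sampling. Consider the following promise problem $\mathrm{Gap}_\KK$. An instance consists of a program over $+,-,\times,\div$, an admissible range, and levels $u\le U\le1$, all given by rational numbers in binary. One must distinguish two cases:
\begin{itemize}
\item \emph{stable}: every $\delta\in\KK^n$ with $\|\delta\|_\infty\le U$ gives $v_j(\delta)\in\frac12D_j$ for all $j$;
\item \emph{unstable}: some $\delta\in\KK^n$ with $\|\delta\|_\infty\le u$ gives $v_j(\delta)\notin2D_j$ for some $j$.
\end{itemize}
This is the problem of finding the precision that a program needs, to within $\log_2(U/u)$ bits.

\begin{theorem}\label{thm:gap}
(a) On instances with $U\ge144\sqrt n\,u$, the problem $\mathrm{Gap}_\C$ can be solved in randomised polynomial time.

(b) For every fixed $0<\gamma<1$, the problem $\mathrm{Gap}_\R$ is NP-hard on instances with $U\ge2^{n^{1-\gamma}}u$, even without division.
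\end{theorem}

\begin{proof}[Proof of (a)]
Use complex quartic noise. From the rational data one computes a height $B$ which is polynomial in the length of the instance. Up to and including the first escape of a run, all operands lie in their discs $D_i$. By Cauchy's estimates, each instruction then magnifies small simulation errors, measured in units of the radii, by at most $2^{B+O(1)}$. So polynomially many bits suffice to sample $\delta$ and to follow the run that far with errors at most $\tau_j/8$.

Simulate $128K$ runs, and answer `unstable' as soon as a simulated value leaves $\frac34D_j$. On a stable instance this never happens. On an unstable one, each run escapes with probability at least $1/(64K)$ by Theorem~\ref{thm:main}, and every escape is noticed. The answer is then correct with probability at least $1-e^{-2}$.
\end{proof}

Part (b) and Theorem~\ref{thm:unsound} come from a single construction, given in Appendix~\ref{app:hide}.

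\appendices

\section{Hiding a computation in the low-order digits}\label{app:hide}

We build a program which evaluates a Boolean formula on the signs of its own rounding errors, using only the lower half of its digits. Let $L$ be a large power of two and $\theta>0$ a small number. Both are absolute constants, chosen in this order, and implied constants depend on neither. Put $U_0=\theta^3/4$. Given $u\le U\le U_0$, let $a$ be the power of two with
\[
U\le\theta a^2<4U .
\]
Then $a\le\theta$. Consider a real run with $\|\delta\|_\infty\le\nu\le U$, and put $\sigma=\nu/a^2\le\theta$.

\subsection{Signals}

A \emph{signal} $s$ is stored as the value $y=1+as$. In exact arithmetic, the signals $s_1s_2$ and $\alpha s_1+\beta s_2+\lambda$ are produced by
\begin{align*}
&\big(((y_1y_2+3)-y_1)-y_2\big)\cdot a^{-1}-(2a^{-1}-1),\\
&\big((\alpha y_1+8)+\beta y_2\big)-(7+\alpha+\beta-a\lambda).
\end{align*}
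In each line the last bracket is a single constant. The coefficients are dyadic rationals from a fixed finite set, with $0<|\alpha|\le2$ and $|\beta|\le2$. The term $\beta y_2$ is omitted if $\beta=0$. All constants have $\log_2(1/a)+O(1)$ significant bits, so they are floating-point numbers because $u\le\theta a^2$.

Suppose that the incoming signals are $O(1)$. In the first line, the bracket $2+a^2s_1s_2$ is computed with error $O(\nu)$. The result therefore has error $O(\nu/a)$, and its signal has error $O(\sigma)$. In the second line the error is smaller. By composition, any fixed polynomial with dyadic coefficients can be evaluated on bounded signals in such a way that:
\begin{itemize}
\item the resulting signal has error $O(\sigma)$;
\item every intermediate value is $1+O(a)$ times a non-zero \emph{nominal value}, which does not depend on the run.
\end{itemize}

\subsection{Amplification}

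To \emph{amplify} a signal is to apply $A(s)=(3s-s^3)/2$. On $|s|\le3/2$ this is done with error at most $C_1\sigma$, for an absolute $C_1\ge1$. Since $A$ maps $[-3/2,3/2]$ into $[-1,1]$, all computed iterates lie in $[-1.01,1.01]$.

If $8C_1\sigma\le s\le1/2$, the computed image is at least $\frac{11}8s-\frac18s=\frac54s$. Computed iterates starting in $[1/2,3/2]$ stay in that interval. They reach $[0.99,1.01]$ after a bounded number of steps and remain there. Thus a signal $s\ge8C_1\sigma$ stays positive, and is within $0.01$ of $1$ after $O(\log(2/s))$ or more amplifications. The same holds with the signs reversed.

\subsection{Coins}

A \emph{coin} starts with the four operations
\[
\Big(\big(1-\tfrac u4\big)\cdot\tfrac La-\big(\tfrac La-1\big)\Big)+\tfrac{Lu}{4a}.
\]
The first is the subtraction $1-u/4$, and $L/a-1$ is a floating-point constant. Let $\delta',\delta''$ be the errors of the first two operations. The signal produced is
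\[
L(\delta'+\delta'')/a^2+O(\sigma),
\]
which has modulus at most $1$. The four values are again $1+O(a)$ times their nominal values. The coin then amplifies this signal $T=O(p)$ times, enough to bring a signal of size $u$ to $0.99$. For $L$ large, its final signal $b$ has the following properties.
\begin{itemize}
\item[(i)] In every case $|b|\le1.01$, and $b=0$ in the exact run.
\item[(ii)] If $\delta'+\delta''\le-\nu/4$, then $b\le0$.
\item[(iii)] If $\nu=u$ and $\pm(\delta'+\delta'')\ge u/4$, then $\pm b\ge0.99$.
\end{itemize}

\subsection{Clauses}

Take a 3-CNF formula with $N$ variables and $M$ clauses, and make one coin $b_i$ for each variable. Literals are read as $\pm b_i$. Start with the signal $w=1$. For each clause $(l_1,l_2,l_3)$ in turn, compute
\[
\frac{w-1}4+\frac1{16}-\frac{(1-l_1)(1-l_2)(1-l_3)}8,
\]
amplify it a sufficiently large constant number of times, and call the result the new $w$.

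When $|w|,|l_i|\le1.01$, the displayed quantity has modulus less than $1.46$. It exceeds $0.05$ if $w\ge0.99$ and some $l_i\ge0.99$. It is below $-0.05$ if $w\le-0.99$, and also if all three $l_i$ are non-positive. We call the run \emph{loud} if every clause has a literal which is at least $0.99$. We call it \emph{quiet} if some clause has only non-positive literals. The final $w$ is within $0.01$ of $1$ in a loud run, and within $0.01$ of $-1$ in a quiet run.

Finally, form $s=1+w$ and square it repeatedly. The output is the value which stores the last signal. In a quiet run these signals stay in $[-0.02,0.02]$, so \emph{every} value in the program is $1+O(a)$ times its nominal value.

In a loud run we start from $s\ge1.9$. For any $s\ge1$ the squaring has error $O(\sigma(1+a^2s^2))$, so it returns a signal of at least $0.9s^2$. Since $a\ge u$, after $O(\log p)$ squarings the output is at least $3$. The whole program has $n=O(Np+M)$ operations.

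\subsection{Proof of Theorem~\ref{thm:unsound}}

Use the $N$ clauses $(b_i,b_i,b_i)$. The exact run is quiet by (i), so the exact output is $1+O(a)$.

The floating-point neighbours of $1-u/4$ are $1-u$ and $1$, so it rounds to $1$. Under rounding to nearest, each coin therefore has $\delta'\ge u/4$ and $\delta''=0$. By (iii) the run is loud, which proves (a).

In the real model at level $\nu$, the variable $(\delta'+\delta'')/\nu$ is symmetric with density at most $1$. So (ii) applies to each coin with probability at least $1/4$, independently. The run is thus quiet with probability at least $1-(3/4)^N$. In that case all its values agree with those of the exact run up to a relative error $O(a)$. Since $a<2\sqrt{U/\theta}$, this proves (b).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}(b)}

We reduce from 3-SAT, with $U=U_0$ a fixed rational. Centre each $D_j$ at the nominal value $c_j$, and give it radius $C_2a|c_j|$. The absolute constant $C_2$ is chosen so that quiet runs stay in $\frac12D_j$. This range is admissible, as there is no division. For small $\theta$, the output of a loud run lies outside $2D_n$.

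Suppose that the formula is unsatisfiable, and take any $\delta\in[-U,U]^n$. The assignment which makes the $i$-th variable true when $b_i>0$ falsifies some clause. All literals of that clause are non-positive, so the run is quiet. The instance is therefore stable.

Suppose that it is satisfiable. In each coin take $\delta'=\pm u$ according to a satisfying assignment, and set all other errors to $0$. By (iii) the run is loud, so the instance is unstable.

It remains to choose $p=(N+M)^{\lceil2/\gamma\rceil}$. The instance then has polynomial length, $n=O(p^{1+\gamma/2})$, and $U/u=2^{p+1}U_0\ge2^{n^{1-\gamma}}$ for all large formulas.\hfill$\square$

\section{Derivation of the lower bounds}\label{app:sharp}

We prove Proposition~\ref{prop:sharp}. Let $N$ be a large power of two and $u=N^{-10}$. In both parts $n=\Theta(N)$ and $u\le U=O(\sqrt N\,u)$.

\subsection{The inflation}

Starting from $r_0=1$, compute
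\[
r_i=r_{i-1}-u/4\quad(1\le i\le N),\qquad e=(r_N-1)+Nu/4 .
\]
Rounding to nearest gives $r_i=1$ for all $i$, and so $e=Nu/4$. In the complex model,
\[
e=\zeta S+O(N^2U^2),\qquad S=\xi_1+\dots+\xi_N .
\]
Centre all discs at $0$, with radius $Nu/16$ for $e$ and radius $2$ otherwise. The height is $O(\log N)$. An escape requires $|S|\ge Nu/(32U)$. By Hoeffding's inequality this has probability at most $2\exp(-Nu^2/(2048U^2))$, which proves (a) for small $c$.

\subsection{The threshold}

We append the standard parabolic iteration \cite{milnor}:
\[
w_0=e\cdot\frac8{N^2u},\qquad w_{k+1}=w_k+w_k\cdot w_k\quad(0\le k<2N).
\]
Now all discs have centre $0$ and radius $2$, and the height is again $O(\log N)$. Put $y_k=1/w_k$. If $\delta',\delta''$ are the errors of one step, then
\begin{align}
y_{k+1}&=\frac{y_k^2}{(y_k+1+\delta')(1+\delta'')}\nonumber\\
&=y_k-1+\frac1{y_k+1}+O(U|y_k|),\label{eq:parabolic}
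\end{align}
provided that $|y_k|\ge2$, or that $y_k$ is real and at least $1$.

Under rounding to nearest $y_0=N/2$, and $y_k$ decreases by at least $1/3$ per step while $y_k\ge1$. So $w_k\ge1$ after at most $3N/2$ steps. From then on it grows by a factor of at least $3/2$ per step, and the output lies outside $2D_n$.

In the complex model $w_0=W+O(N^{-9})$, where $W=8\zeta S/(N^2u)$. We have $\E|W|=O(1/N)$, and the argument of $W$ is uniform and independent of its modulus. Hence
\[
\Pro{|\mathrm{Im}(1/W)|<100}\le100\,\E|W|=O(1/N).
\]
Also $\Pro{|W|<N^{-3}}=O(N^{-3/2})$, because $S$ has density at most $1$ and $\E[U/|\zeta|]=2$. Outside these two events, $|y_0|\le2N^3$ and $Y=|\mathrm{Im}\,y_0|\ge99$.

We claim that $Y/2\le|\mathrm{Im}\,y_k|\le2Y$ for all $k\le2N$. As long as this holds, \eqref{eq:parabolic} shows that $|y_k|\le3N^3$, and that $x_k=\mathrm{Re}\,y_k+1$ decreases by at least $1/2$ per step. The error terms in \eqref{eq:parabolic} add up to $o(1)$. The total change in the imaginary part, including the next step, is thus at most
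\[
\sum_k\frac{2Y}{x_k^2+Y^2/4}+o(1)\le8\pi+\frac{16}Y+o(1)<\frac Y2 .
\]
Here the sum is bounded by twice the integral of the summand plus twice its maximum. The claim follows by induction. So $|w_k|\le2/99$ throughout and the run does not escape, which proves (b).\hfill$\square$

\section{The first-order regime}\label{app:half}

We prove Proposition~\ref{prop:half}. Note that $\varepsilon\le1/3$. Let $e_j=v_j(\delta)/v_j(0)-1$, and let $e'_j$ be the relative error just before the $j$-th rounding. Thus $e_j=e'_j+\delta_j+\delta_je'_j$.

If the operands have relative errors $e_a,e_b$, then $e'_j=\alpha_je_a+\beta_je_b+r_j$. The coefficients $\alpha_j,\beta_j$ depend only on the exact run. The term $r_j$ is $0$ for a sum or difference, $e_ae_b$ for a product, and $e_b(e_b-e_a)/(1+e_b)$ for a quotient. So $|r_j|\le3\varepsilon^2=u/2$ whenever $|e_a|,|e_b|\le\varepsilon$. Solving the linear recurrence gives
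\begin{equation}\label{eq:linear}
e_j=\sum_{i\le j}\kappa_{ji}(\delta_i+\eta_i),\qquad\eta_i=r_i+\delta_ie'_i,
\end{equation}
where the $\kappa_{ji}$ do not depend on $\delta$ and $\kappa_{jj}=1$. Put $k_j=\sum_i|\kappa_{ji}|$.

On the event in the hypothesis, $|e'_i|=|e_i-\delta_i|/|1+\delta_i|\le3\varepsilon$, so $|\eta_i|\le u$. Then \eqref{eq:linear} gives $U|\sum_i\kappa_{ji}\xi_i|\le\varepsilon_j+uk_j$. Apply Lemma~\ref{lem:direction} to this linear form, with $z_i=\mathrm{sign}\,\kappa_{ji}$. The event contains a point at which the left side is at least $Uk_j/(4\Lambda)\ge8uk_j$. Hence $uk_j\le\varepsilon_j/7$.

Now take any $\delta\in[-u,u]^n$. Assume by induction that $|e_i|\le\varepsilon_i$ and $|\eta_i|\le u$ for all $i<j$. Then $|r_j|\le u/2$ and
\[
|e'_j|\le2u(k_j-1)+u/2\le\varepsilon .
\]
It follows that $|\eta_j|\le u$, and \eqref{eq:linear} gives $|e_j|\le2uk_j\le\varepsilon_j$.\hfill$\square$

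\end{document}
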